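# Lower Bounds on the Length of Inequality Constraints in Causal Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion–exclusion inequalities of Kang and Tian can have exponentially many terms. We ask how far they can be shortened if only large violations have to be detected. We study $m$ independent discrete treatments with positive probabilities, each confounded with a common outcome. In this setting the full list of inequalities is complete. Suppose that we check the equality constraints and only the inequalities with at most $2^k$ terms, where $(m-k)/m^{2/3}\to\kappa$. We show that the largest undetected total variation distance from the model, over all finite domains, tends to $2\Phi((\kappa/3)^{3/2})-1$, where $\Phi$ is the standard normal distribution function. We also show that constraints of any other form must be exponentially long. For binary treatments and a $K$-valued outcome, with $K$ fixed, some family of interventional distributions is at distance $1-1/K-o(1)$ from every acyclic causal model, although any $2^{m/100}$ of its members are generated exactly by one model. The failure of truncation carries over to nonexperimental data in a graph with instruments.

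## 1 Introduction

A causal Bayesian network with hidden variables describes many regimes at once, one for each way of fixing some of the observed variables. The distributions in these regimes are tied together by equality constraints [Tian and Pearl, 2002] and by inequality constraints, of which the best known is the instrumental inequality [Pearl, 1995]. Data that break such a constraint refute the network.

[Kang and Tian, 2006] gave a general class of inequalities. Each is an alternating sum of interventional probabilities over the subsets of a set $D$ of variables. We call $|D|$ its *order*, so an inequality of order $k$ combines $2^k$ experiments. The instrumental inequality follows from order one, but the full list goes up to the size of the largest c-component. One might hope that the long inequalities guard only against small departures from the model, and that short ones catch every large departure.

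Several later methods address completeness or cost. Inclusion–exclusion inequalities enter the complete characterization of interventional distributions for an unknown graph in [Tian *et al.*, 2006]. A graphical criterion that avoids the exponential list was given in [Evans, 2012]. Complete methods include the inflation hierarchy [Navascués and Wolfe, 2020] and, for graphs with one hidden variable per c-component, polyhedral computation [Sachs *et al.*, 2026]. For the instrumental model, [Boushehrian *et al.*, 2026] showed that a complete list has exponentially many inequalities in the number of outcome values. That bound concerns exact completeness, and it counts inequalities rather than their terms.

The closest earlier work we know is [Chakrabarty and Huang, 2012]. They construct set functions that violate an inclusion–exclusion inequality although any subexponential number of their values extends to a valid coverage function. The negative Möbius coefficients in their example are doubly exponentially smaller than the positive ones, so the violation is negligible after normalization. Approximate inclusion–exclusion [Linial and Nisan, 1990] asks a different question: how well a union of genuine events can be estimated from its small intersections.

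In this paper, we determine how large a violation can escape short constraints when $m$ independent treatments are each confounded with one outcome. For positive treatment probabilities and unrestricted finite domains, we find the exact limit of the undetected distance (Theorem 1). Truncation at order $m-o(m^{2/3})$ loses nothing in the limit, while truncation at order $m-\omega(m^{2/3})$ can miss data at distance tending to one. For binary treatments, we show that a valid constraint of any form may need more than $2^{m/100}$ experiments to detect a gross violation (Theorem 2). Finally, we add instruments and transfer the failure of truncation to nonexperimental data (Proposition 1). Our examples use random coding [Shannon, 1948] in the regime of the normal approximation [Polyanskiy *et al.*, 2010].

## 2 Causal Models with Confounded Treatments

A *semi-Markovian model* has an acyclic graph, observed variables $V$ with finite domains, and independent hidden variables $U$ without parents. For $H\subseteq V$, let $Q[H](v)=P_{v\setminus h}(v)$ be the probability of $v$ when the variables outside $H$ are fixed by intervention. The model gives

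$$Q[H](v)=\sum_u P(u)\prod_{V_i\in H}P(v_i\mid pa_i,u^i), \tag{1}$$

where $pa_i$ and $u^i$ are the observed and hidden parents of $V_i$. A *family* is a collection of distributions $P_t$, one for each experiment $T=t$ including the empty one. It need not come from a model. The *distance* between two families is $\max_t \mathrm{TV}(P_t,P'_t)$, where TV is total variation distance.

Two observed variables are in the same *c-component* if they are linked by a chain of shared hidden parents. The equality constraints of [Tian and Pearl, 2002] are the following.

- (E1) $Q[H]$ depends only on $H$ and its observed parents.
- (E2) $Q[H]$ is the product of $Q[H_i]$ over the c-components $H_i$ of the subgraph on $H$.
- (E3) If $V_i\in H$ has no child in $H$, then $\sum_{v_i}Q[H]=Q[H\setminus\{V_i\}]$.

They follow from (1) whenever each factor sums to one, even if the factors take negative values. The inequality constraints use the signs.

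**Lemma 1** [Kang and Tian, 2006, Lemma 4] *In every model, for all disjoint $H,D\subseteq V$ and all $v$,*

$$\sum_{D'\subseteq D}(-1)^{|D'|}\,Q[H\cup D'](v)\ \ge\ 0. \tag{2}$$

The left side is (1) with the extra factors $1-P(v_i\mid pa_i,u^i)$ for $V_i\in D$, a product of the kind used in [Sherali and Adams, 1990]. A family *passes order $k$* if it satisfies (E1)–(E3) and satisfies (2) whenever $|D|\le k$.

Let $G_m$ be the graph with observed variables $X_1,\dots,X_m,Y$, hidden variables $U_1,\dots,U_m$, and edges

$$U_i\to X_i,\qquad U_i\to Y,\qquad X_i\to Y\qquad(i=1,\dots,m).$$

It has one c-component. For $S\subseteq[m]=\{1,\dots,m\}$, its equality constraints reduce to

$$Q[X_S]=\prod_{i\in S}P(x_i)=\sum_y Q[X_S\cup\{Y\}]. \tag{3}$$

Throughout, $S$ is the set of treatments that an experiment leaves alone. A family is *positive* if $0<P(x_i)<1$ for all $i$ and $x_i$.

For $p\in[0,1]^m$, let $R_p\subseteq[m]$ contain each $i$ independently with probability $p_i$, and put $N_pf(A)=\mathbb E f(A\cup R_p)$. Fix $x$ and take $p_i=P(x_i)$. By Möbius inversion there is a unique vector-valued function $\nu_x$ with

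$$Q[X_S\cup\{Y\}](x,y)=\sum_{A\supseteq S}\nu_x(A)_y .$$

By (3), $\sum_y\nu_x(A)_y=\Pr(R_p=A)$. For a positive family, we call $\phi_x(A)=\nu_x(A)/\Pr(R_p=A)$ its *table*. The entries of $\phi_x(A)$ sum to one but may be negative. The conditional distribution of $Y$ given $x_S$, when the other treatments are fixed according to $x$, is

$$h_x(S)=N_p\phi_x(S). \tag{4}$$

Conversely, treatment probabilities and tables specify all the $Q[H]$. Let $\Delta$ be the set of distributions of $Y$, and write

$$\phi_x(A;F)=\mathbb E\,\phi_x\big(A\cup(R_p\cap F)\big).$$

**Lemma 2** *(i) Positive treatment probabilities and tables $\phi_x$ specify a family that passes order $k$ if and only if*

$$\phi_x(A;F)\in\Delta\quad\text{for all $x$ and all $A,F$ with } |A\cup F|\ge m-k. \tag{5}$$

*(ii) A family, positive or not, that satisfies (3) and all the inequalities (2) is generated by a model with graph $G_m$.*

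**Proof:** (i) We may take $A$ and $F$ disjoint. Let $B=[m]\setminus(A\cup F)$. For $H=X_A\cup\{Y\}$ and $D=X_B$, the left side of (2) is

$$\Pr(A\subseteq R_p,\ B\cap R_p=\emptyset)\;\phi_x(A;F)_y .$$

If $Y$ is in neither $H$ nor $D$, the last factor is replaced by $1$. If $Y\in D$, it is replaced by $\sum_{y'\ne y}\phi_x(A;F)_{y'}$. These cases add nothing to (5). The inequalities of order zero say that the $P_t$ are nonnegative.

(ii) The inequalities with $Y\in H$ and $H\cup D=V$ say that $\nu_x\ge0$. Thus $\phi_x(A)\in\Delta$ when $\Pr(R_p=A)>0$, and we choose $\phi_x(A)\in\Delta$ arbitrarily otherwise. Give $U_i$ the distribution of $X_i$, and set

$$X_i=U_i,\qquad P(y\mid x,u)=\phi_x(\{i:u_i=x_i\})_y. \tag{6}$$

Substitution in (1) gives the family. ■

Part (ii) is a completeness statement in the spirit of [Tian *et al.*, 2006]. For example, when $m=1$ the only condition beyond (3) is $P(x,y)\le P_x(y)$.

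## 3 Inequality Constraints of Bounded Order

Let $\gamma(m,k)$ be the supremum, over all finite domains and all positive families that pass order $k$, of the distance to the set of families generated by $G_m$. It is nonincreasing in $k$, and $\gamma(m,m)=0$ by Lemma 2.

**Theorem 1** *Suppose that $m\to\infty$ and $(m-k)/m^{2/3}\to\kappa\in[0,\infty]$. Then*

$$\gamma(m,k)\ \longrightarrow\ \gamma_\kappa:=2\Phi\big((\kappa/3)^{3/2}\big)-1. \tag{7}$$

*Moreover, for every $\epsilon>0$ and all large $m$, some positive family passes order $k$ and has the following property. For every semi-Markovian model $P'$ on the same observed variables, with any graph, some causal effect satisfies $P_t(y)-P'_t(y)\ge\gamma_\kappa-\epsilon$. This family has $O(m^{1/3})$ values per treatment and $O(1)$ outcome values, with constants depending on $\kappa$ and $\epsilon$.*

For example, the limit is about $0.15$ at order $m-m^{2/3}$, about $0.68$ at order $m-3m^{2/3}$, and above $0.99$ at order $m-6m^{2/3}$.

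By monotonicity in $k$, it suffices to treat $0<\kappa<\infty$. We write

$$j=m-k,\qquad c=2(\kappa/3)^{3/2}.$$

The exponent $2/3$ has a simple source. Eq. (4) says that the outcome sees $S$ only through the noisy set $S\cup R_p$. Condition (5) lets a table undo a fraction of order $j/m$ of this noise, provided that the noise has size $O(j)$. That changes the size of the noise by order $j^2/m$, while its standard deviation is of order $\sqrt j$. The two are comparable when $j\asymp m^{2/3}$.

### 3.1 Approximation by a Causal Model

We prove the upper bound in (7). Take a positive family that passes order $k$. Fix $\delta>0$ and $x$, and drop the subscript $x$. Put

$$\Lambda=\sum_i p_i,\qquad \Lambda^*=\max\{\Lambda,(1+\delta)j\},\qquad \theta=\frac{\Lambda^*-\Lambda}{m},\qquad p_i'=\frac{(1-\theta)p_i}{1-\theta p_i}.$$

Then $\theta=o(1)$. Since $(1-p_i')(1-\theta p_i)=1-p_i$, we have $N_p=N_{p'}N_{\theta p}$. Let $F$ contain each index independently with probability $\theta$, so that

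$$h(S)=\mathbb E\,\phi(S\cup R_{p'};F).$$

Define $\psi(A)$ as the expectation over $F$ of $\phi(A;F)$, where this vector is replaced by a fixed member of $\Delta$ whenever $|A\cup F|<j$. By (5), $\psi(A)\in\Delta$. We compare $h$ with $N_p\psi$ in two steps.

**Step 1: $h$ is close to $N_{p'}\psi$.** Let $J$ consist of $j$ indices with the smallest $p_i$. For $i\notin A\cup F$,

$$\phi(A;F)=\frac{\phi(A;F\cup\{i\})-p_i\,\phi(A\cup\{i\};F)}{1-p_i}.$$

Apply this identity for each $i\in J\setminus(A\cup F)$. All the resulting vectors lie in $\Delta$ by (5), so

$$\|\phi(A;F)\|_1\le w(A\cup F),\qquad w(B):=\prod_{i\in J\setminus B}\frac{1+p_i}{1-p_i}.$$

The function $w$ is nonincreasing and at least one. With $B=R_{p'}\cup F$, it follows that for every $S$,

$$\|h(S)-N_{p'}\psi(S)\|_1\le 2\,\mathbb E\big[w(B)\,\mathbf 1\{|B\setminus J|<j\}\big]=2\,\mathbb E w(B)\,\Pr(|B\setminus J|<j). \tag{8}$$

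We have $\Pr(i\notin B)=(1-p_i')(1-\theta)\le1-p_i$. Therefore

$$\mathbb Ew(B)\le\prod_{i\in J}(1+2p_i)\le e^{2j\Lambda/m}=e^{o(\Lambda^*)}.$$

Also $\Pr(i\in B)\ge\theta+(1-\theta)^2p_i$, which gives

$$\mathbb E|B\setminus J|\ge(1-j/m)(1-\theta)^2\Lambda^*.$$

As $j\le\Lambda^*/(1+\delta)$, the Chernoff bound shows that the probability in (8) is $e^{-\Omega(\Lambda^*)}$. Thus (8) is $e^{-\Omega(j)}$, uniformly over families, $x$ and $S$.

**Step 2: $N_{p'}\psi$ is close to $N_p\psi$.** Since $\psi$ takes values in $\Delta$, their total variation distance at any $S$ is at most

$$\mathrm{TV}(R_{p'},R_p)=\mathbb E(1-\zeta)_+,\qquad \zeta=\frac{(1-\theta)^{|R_p|}}{\mathbb E(1-\theta)^{|R_p|}},$$

where $\zeta$ is the likelihood ratio. Let $\sigma^2\le\Lambda$ be the variance of $|R_p|$. Maximizing over $\Lambda$ gives

$$\theta\sigma\le\frac{((1+\delta)j-\Lambda)_+\sqrt\Lambda}{m}\le\frac2m\Big(\frac{(1+\delta)j}{3}\Big)^{3/2}\longrightarrow(1+\delta)^{3/2}c. \tag{9}$$

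Consider any sequence of instances along which $\theta\sigma\to c'$. With $\tau=-\log(1-\theta)$,

$$\log\zeta=-\tau(|R_p|-\Lambda)-(1+O(\tau))\,\tau^2\sigma^2/2 .$$

The first term is a sum of independent centered variables bounded by $\tau\to0$. By Lindeberg's theorem, $\log\zeta$ converges in distribution to a normal variable with mean $-c'^2/2$ and variance $c'^2$. Hence $\mathbb E(1-\zeta)_+\to2\Phi(c'/2)-1$. Passing to subsequences and using (9), we obtain the uniform bound $2\Phi((1+\delta)^{3/2}c/2)-1+o(1)$.

Now use the tables $\psi_x$ in the model (6). It has the right treatment distribution. In an experiment that leaves $X_S$ and $Y$ alone, its error is the average over $x_S$ of $\mathrm{TV}(h_x(S),N_p\psi_x(S))$. Experiments that fix $Y$ are reproduced exactly. Letting $\delta\to0$ gives $\limsup\gamma(m,k)\le\gamma_\kappa$. ■

### 3.2 Distance from All Causal Models

In our examples each treatment is uniform on $q$ values, and the table $\phi$ does not depend on $x$. We write $R$ and $N$ for $R_p$ and $N_p$ with all $p_i=1/q$. Then $P_t(y)=h(S)_y$, where $h=N\phi$.

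A *code* is a list $\mathcal C_1,\dots,\mathcal C_K$ of collections of $r$-subsets of $[m]$, indexed by values of $Y$. Let $n=\sum_y|\mathcal C_y|$, and let $n_y(A)$ count the members of $\mathcal C_y$ contained in $A$. Define

$$\alpha=\sum_{y=1}^K\sum_{S\in\mathcal C_y}h(S)_y,\qquad \beta=q^r\,\mathbb E\max_y n_y(R). \tag{10}$$

Thus $\alpha/n$ measures how often the outcome names the class of the experiment. The next lemma bounds this quantity in any causal model.

**Lemma 3** *Let $P'$ be a semi-Markovian model on $X_1,\dots,X_m,Y$ with any graph. Then*

$$\sum_{y=1}^K\sum_{S\in\mathcal C_y}\mathbb E_t\,P'_t(y)\le\beta, \tag{11}$$

*where $t$ is a uniformly random setting of the treatments outside $S$. In particular, if $n>0$, some causal effect satisfies $P_t(y)-P'_t(y)\ge(\alpha-\beta)/n$.*

**Proof:** Identify the treatment values with $\mathbb Z_q$. For $e\in\mathbb Z_q^m$, run the model in topological order, replacing each $X_i$ by the value its mechanism returns plus $e_i$.

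Let $e_i=0$ for $i\in S$, and let the other $e_i$ be independent and uniform. Each treatment outside $S$ is then uniform given the hidden variables and all earlier variables. So the run has the distribution of the experiment with a uniformly random $t$.

The zero set of $e$ is distributed as $S\cup R$. Given that this set is $A$, the distribution of $e$ does not depend on $S$. Hence $\mathbb E_tP'_t(y)=N\psi(S)_y$ for some $\psi$ with values in $\Delta$. The left side of (11) equals $q^r\,\mathbb E\sum_y n_y(R)\psi(R)_y$, which is at most $\beta$. ■

We choose the code at random. Let $a=r+\mathrm{Bin}(m-r,1/q)$, which is the size of $S\cup R$ when $|S|=r$.

**Lemma 4** *Suppose that each $r$-set belongs to each $\mathcal C_y$ with probability $\rho$, independently for different sets, and that $n$ is binomial with mean at least one. Put $\lambda(i)=\rho\binom ir$.*

*(i) We have $\mathbb E\beta\le\mathbb En\cdot\mathbb E\min\{1,\ K^{-1}+(K\lambda(a))^{-1/2}\}$.*

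*(ii) Let the table depend on the code, with entries at most $C\ge1$ in absolute value, and suppose that $\mathbb E(\alpha-\beta)\ge\gamma_0\,\mathbb En$. If an event fails with probability $\pi$, then it contains a code with $n>0$ and $(\alpha-\beta)/n\ge\gamma_0-3C\sqrt\pi$, provided that this bound is positive.*

**Proof:** (i) Each $n_y(A)$ has mean $\lambda=\lambda(|A|)$ and variance at most $\lambda$. Therefore

$$\mathbb E\max_yn_y(A)\le\min\{K\lambda,\ \lambda+\sqrt{K\lambda}\}.$$

Now use $\mathbb En=K\rho\binom mr$ and the identity $q^r\,\mathbb E\big[\binom{|R|}{r}g(|R|)\big]=\binom mr\mathbb Eg(a)$, valid for any $g$.

(ii) We have $0\le\beta\le n$, so $|\alpha-\beta|\le2Cn$. Also $\mathbb En^2\le2(\mathbb En)^2$. By Cauchy–Schwarz, the failure event contributes at most $3C\sqrt\pi\,\mathbb En$ to $\mathbb E(\alpha-\beta)$. The claim follows by averaging over the remaining codes. ■

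### 3.3 Families That Pass the Truncated Test

We complete the proof of Theorem 1. Fix $0<b<b'<c/2$ and an integer $K$. Fix $M$ so large that a Poisson variable with mean $Mc$ is at most $3$ with probability less than $\eta:=e^{-2Mb'}$. Put

$$q=\lceil3m/j\rceil,\qquad\Lambda=m/q,\qquad r=\lceil M\sqrt\Lambda\rceil,\qquad a_\pm=\lfloor\mathbb Ea\pm b\sqrt\Lambda\rfloor .$$

Then $q=\Theta(m^{1/3})$ and $a_\pm\sim\Lambda\sim j/3$. By the central limit theorem,

$$\Pr(a\le a_+)\to\Phi(b),\qquad \Pr(a<a_-)\to\Phi(-b).$$

Put each $r$-set in each of the $K$ classes independently with probability $\rho=1/\binom{a_-}{r}$. Between $a_-$ and $a_+$, consecutive values of $\lambda$ have ratio $1+(M+o(1))/\sqrt\Lambda$. Hence

$$\lambda(a_-)=1,\qquad\lambda_+:=\lambda(a_+)\to e^{2Mb}.$$

The outcome takes values $1,\dots,K+1$. For $y\le K$, define

$$g_y(A)=\begin{cases}\mathbf 1\{n_y(A)=0\}\,(1-\rho)^{-(1-\eta)\binom{|A|}{r}}&|A|\le a_+,\\ 1&|A|>a_+.\end{cases}$$

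Set $g_{K+1}=0$ and

$$\phi(A)_y=(1-g_y(A))\prod_{y'<y}g_{y'}(A). \tag{12}$$

These entries sum to one. For large $m$ we have $\rho\le1/2$, so they are bounded in absolute value by $C=e^{2K\lambda_+}=O(1)$. Without the power of $1-\rho$, the table would name the first class with a member inside $A$. That factor cancels, in expectation, most of the members that lie in $A$ by accident.

**Step 1: Condition (5) holds approximately in expectation.** Fix $y$ and disjoint $A_0,F$ with $|A_0|+|F|\ge j$. Let $A=A_0\cup(R\cap F)$. If $|A_0|>a_+$, then $\phi(A)\in\Delta$ always. We may therefore assume $|F|\ge j-a_+\sim2j/3$. Put

$$u=\big\lfloor(1-m^{-1/10})(j-a_+)/q\big\rfloor=\Theta(m^{1/3}).$$

By Chebyshev's inequality, $\Pr(|A\cap F|<u)=o(1)$, uniformly in $F$. Moreover,

$$\frac{ur}{a_+}\sim M\,\frac{2j\sqrt\Lambda}{3m}\longrightarrow Mc .$$

Call an $r$-set *spread* if it has at least four elements in $F$. If $|A|\le a_+$ and $|A\cap F|\ge u$, then for large $m$ at least a fraction $1-\eta$ of the $r$-subsets of $A$ are spread. Indeed, the worst case is $|A|=a_+$ and $|A\cap F|=u$. In that case the number of elements of a random $r$-subset that lie in $F$ is hypergeometric, and it converges to a Poisson variable with mean $Mc$.

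Condition on the class memberships of all sets that are not spread. For an $A$ as above, $g_1(A),\dots,g_K(A)$ are independent. Each has conditional expectation in $[0,1]$, because at least $(1-\eta)\binom{|A|}r$ spread sets must be absent from its class for it to be nonzero. By (12), $\phi(A)_y$ has nonnegative conditional expectation. This also holds when $|A|>a_+$. The remaining $A$ have probability $o(1)$, so the conditional expectation of $\phi(A_0;F)_y$ is at least $-o(1)$, uniformly.

**Step 2: Concentration.** We use the following consequence of the martingale inequality of [Freedman, 1975]. Let $f$ be a function of independent Bernoulli($\rho$) variables, and suppose that changing the $i$th variable changes $f$ by at most $w_i\le w$. Then

$$\Pr(f\le\mathbb Ef-z)\le\exp\Big(-\frac{z^2}{2\rho\sum_iw_i^2+2wz/3}\Big). \tag{13}$$

Changing the membership of a spread set $S$ in one class changes $\phi(A_0;F)_y$ by at most

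$$w_S=2C\Pr(S\subseteq A,\ |A|\le a_+)\le2Cq^{-4}.$$

The sum of $\rho w_S$ over sets and classes is at most $2CK\lambda_+=O(1)$. The denominator in (13) is therefore $O(q^{-4})=O(m^{-4/3})$ for $z\le 1$. With $z=m^{-1/10}$, the failure probability is $\exp(-\Omega(m^{17/15}))$.

There are at most $(K+1)3^m$ choices of $y,A_0,F$. So for some $\epsilon_m\to0$, with probability $1-o(1)$,

$$\phi(A_0;F)_y\ge-\epsilon_m\quad\text{for all $y$ and all }|A_0\cup F|\ge j. \tag{14}$$

**Step 3: The distance.** Condition on $S\in\mathcal C_y$, and let $A\supseteq S$. If $|A|\le a_+$, then $g_y(A)=0$ and

$$\mathbb E\,\phi(A)_y=(1-\rho)^{(y-1)\eta\binom{|A|}r}\ge1-2K\eta\lambda_+ .$$

If $|A|>a_+$, then $\phi(A)_y=0$. Thus $\mathbb E\alpha\ge\mathbb En\cdot\Pr(a\le a_+)(1-2K\eta\lambda_+)$. By Lemma 4(i), $\mathbb E\beta\le\mathbb En\cdot(\Pr(a<a_-)+2K^{-1/2})$. Together these give

$$\liminf\frac{\mathbb E(\alpha-\beta)}{\mathbb En}\ge\Phi(b)-\Phi(-b)-2K^{-1/2}-2Ke^{-2M(b'-b)}. \tag{15}$$

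Choose $b$ near $c/2$, then $K$ large, and then $M$ large. The right side of (15) becomes arbitrarily close to $\gamma_\kappa$.

By Lemma 4(ii), some code satisfies (14) and attains this bound up to $o(1)$. Replace each entry $\phi(A)_y$ by $(\phi(A)_y+\epsilon_m)/(1+(K+1)\epsilon_m)$. The new table satisfies (5) exactly, and $\alpha/n$ changes by $o(1)$. Lemmas 2 and 3 now give the second assertion of Theorem 1, and with it the lower bound in (7). ■

This family has the form (1) with signed factors, through (6). It therefore also satisfies the equality constraints of every graph on the same observed variables that contains $G_m$. The lower bound applies to all those graphs.

## 4 Constraints on a Subset of Interventional Distributions

Theorem 1 concerns one particular list of inequalities, and a different list might be much shorter. We first rule out lists whose members involve subexponentially many experiments. We then consider constraints on the nonexperimental distribution alone.

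### 4.1 Constraints of Arbitrary Form

**Theorem 2** *Fix $K\ge2$. For all large $m$ there is a positive family with $m$ binary treatments and a $K$-valued outcome such that*

*(i) any collection of at most $2^{m/100}$ of its distributions is generated exactly by one model with graph $G_m$;*

*(ii) its distance from every semi-Markovian model on the same observed variables, with any graph, is at least $1-1/K-o(1)$.*

By (i), the family satisfies every valid constraint, linear or not, that involves at most $2^{m/100}$ experiments. For example, it passes order $\lfloor m/100\rfloor$. By Lemma 2, one of the inequalities (2) refutes it with at most $2^m$ experiments. So their length is optimal up to the constant in the exponent, even for detecting gross violations.

The proof uses linear programming duality and an uncertainty principle, as does that of [Chakrabarty and Huang, 2012]. We need the following quantitative principle, proved in the Appendix.

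**Lemma 5** *If a multilinear polynomial $g$ on $\{0,1\}^d$ has at most $s$ monomials, then $|g(0)|\le s^2\,2^{-d}\sum_z|g(z)|$.*

**Proof of Theorem 2:** Take $q=2$, and put

$$\ell=\lfloor m/10\rfloor,\qquad r=m-2\ell,\qquad d=\lceil m^{2/3}\rceil,\qquad L=m^{2d+2}=2^{o(m)}.$$

With probability $1-o(1)$, the variable $a$ is within $d$ of $m-\ell$. Let $\mathcal C$ contain each $r$-set independently with probability $m/\binom{m-\ell-d}{r}$. Give each member an independent uniform class $\chi(S)\in\{1,\dots,K\}$. Then $\lambda(i)\ge m/K$ for $i\ge m-\ell-d$, and Lemma 4(i) gives

$$\mathbb E\beta\le(1/K+o(1))\,\mathbb En. \tag{16}$$

**Step 1: The table.** Call two $r$-sets *close* if their union misses more than $9\ell/8$ indices. For $S\in\mathcal C$, let $\Gamma_S$ consist of the sets $A\supseteq S$ such that

- $|A|\le m-\ell+d$;
- $A$ contains at most $L$ members of $\mathcal C$;
- $A$ contains no other member of $\mathcal C$ that is close to $S$.

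Define

$$\phi(A)_y=\frac1K+(1-m^{-1/2})\sum_{S\in\mathcal C}\mathbf 1\{A\in\Gamma_S\}\Big(\mathbf 1\{\chi(S)=y\}-\frac1K\Big). \tag{17}$$

The entries sum to one and are at most $L+1$ in absolute value.

We claim that $\Pr(S\cup R\in\Gamma_S\mid S\in\mathcal C)\to1$. Fix $A\supseteq S$ with $|A|$ within $d$ of $m-\ell$. Consecutive values of $\binom ir$ have ratio at most $m$, so the expected number of other members inside $A$ is at most $L/m$. Markov's inequality handles the second condition.

For the third, a uniformly random $r$-subset $S'$ of $A$ omits $\ell+O(d)$ elements of $A$. The number of them in $A\setminus S$ is hypergeometric with mean $(1/9+o(1))\ell$. For $S'$ to be close to $S$, this number must exceed $\ell/8-d$. By Hoeffding's inequality that has probability $e^{-\Omega(m)}$. The expected number of close members is thus at most $Le^{-\Omega(m)}=o(1)$, which proves the claim.

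In $h(S)_{\chi(S)}$, the terms of (17) that come from other members have mean zero over the classes. Therefore

$$\mathbb E\alpha=(1-o(1))\,\mathbb En. \tag{18}$$

**Step 2: Duality.** Fix $\mathcal C$, leaving only the classes random. Let $s=\lfloor2^{m/100}\rfloor$, and let $\mathcal S$ be a collection of $s$ subsets of $[m]$. We want a table $\psi$ with values in $\Delta$ and $N\psi(S)=h(S)$ for all $S\in\mathcal S$.

Let $W$ be the space of functions $f:2^{[m]}\to\mathbb R^K$ whose components sum to zero and are linear combinations of the functions $A\mapsto\mathbf 1\{S\subseteq A\}$, $S\in\mathcal S$. Put

$$\|f\|=\sum_A\max_y|f(A)_y|,\qquad \mathrm{val}(f)=\sum_A\max_yf(A)_y\ \ge\ \|f\|/K .$$

By the separating hyperplane theorem, $\psi$ exists if

$$\sum_{A,y}f(A)_y\,\phi(A)_y\le\mathrm{val}(f)\qquad\text{for all }f\in W. \tag{19}$$

Requiring the components to sum to zero loses nothing, since subtracting their mean changes both sides equally. The left side of (19) is $(1-m^{-1/2})\sum_{S\in\mathcal C}\xi_S$, where

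$$\xi_S=\sum_{A\in\Gamma_S}f(A)_{\chi(S)}.$$

**Step 3: A single $f$.** Let $\|f\|=1$. The $\xi_S$ are independent with mean zero, and

$$|\xi_S|\le w_S:=\sum_{A\in\Gamma_S}\max_y|f(A)_y|,\qquad\sum_{S\in\mathcal C}w_S\le L .$$

Call $S$ *large* if $w_S>1/(m^4sL)$. By Hoeffding's inequality, the sum of $\xi_S$ over the other members exceeds $1/m$ with probability at most $e^{-m^2s/2}$.

There are at most $m^4sL^2$ large members. Let $\mathcal B$ consist of the sets $A$ that lie in $\Gamma_S$ for at least two large $S$. For every assignment of classes,

$$\sum_{S\text{ large}}\xi_S\le\mathrm{val}(f)+L\sum_{A\in\mathcal B}\max_y|f(A)_y|. \tag{20}$$

If $A\in\Gamma_S\cap\Gamma_{S'}$ with $S\ne S'$, then $S$ and $S'$ are not close. The complement of $A$ then has at least $\ell-d$ elements, all among the at most $9\ell/8$ indices outside $S\cup S'$. With $H_2$ denoting binary entropy, each pair therefore contributes at most

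$$2^{(9/8)H_2(1/9)\ell+o(m)}\le2^{0.57\ell+o(m)}$$

sets to $\mathcal B$. For each such $A$, Lemma 5 on the cube of supersets of $A$ gives $|f(A)_y|\le s^22^{-\ell+d}$. The last term of (20) is consequently at most

$$s^4\,2^{-0.43\ell+o(m)}\le2^{-0.003m+o(m)}\le1/m .$$

Thus $\sum_S\xi_S\le\mathrm{val}(f)+2/m$, except with probability $e^{-m^2s/2}$.

**Step 4: All $f$ and all $\mathcal S$.** The space $W$ has dimension at most $Ks$. Its unit sphere has a $1/(mL)$-net with at most $(3mL)^{Ks}$ points. There are at most $2^{ms}$ choices of $\mathcal S$. With probability at least $1-2^{-m}$, the bound of Step 3 holds at every point of every net.

The maps $f\mapsto\sum_S\xi_S$ and $f\mapsto\mathrm{val}(f)$ have Lipschitz constants at most $L$ and $1$. Hence $\sum_S\xi_S\le\mathrm{val}(f)+4/m$ for all unit vectors $f$. Since $\mathrm{val}(f)\ge1/K$, the factor $1-m^{-1/2}$ gives (19) for large $m$.

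Apply Lemma 4(ii) with (16), (18), $C=L+1$ and $\pi\le2^{-m}$. We obtain a code for which (19) always holds and $(\alpha-\beta)/n\ge1-1/K-o(1)$. Every set belongs to some $\mathcal S$, so every $h(S)$ is a distribution and $\phi$ specifies a family. For each $\mathcal S$, the model (6) with table $\psi$ reproduces all experiments whose set of unmanipulated treatments is in $\mathcal S$, and all experiments that fix $Y$. This proves (i), and Lemma 3 proves (ii). ■

### 4.2 Constraints on the Nonexperimental Distribution

[Kang and Tian, 2006] obtain constraints on $P(v)$ by eliminating the unavailable experiments from (2). We show that high orders remain necessary after any such elimination. Form $G_m^+$ from $G_m$ by adding observed instruments $Z_1,\dots,Z_m$, edges $Z_i\to X_i$, and one new hidden variable that is a parent of all the $Z_i$.

**Proposition 1** *Suppose that $(m-k)/m^{2/3}\to\infty$. For suitable finite domains there are distributions $P(z,x,y)$ such that*

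*(i) $P$ is the nonexperimental member of a family that passes order $k$ for $G_m^+$;*

*(ii) $P$ is at total variation distance $1-o(1)$ from the nonexperimental member of every family that passes all orders for $G_m^+$, and hence from every distribution that $G_m^+$ generates.*

**Proof:** By Section 3.3 and monotonicity in $k$, there are a table satisfying (5) and a code with $(\alpha-\beta)/n\ge1-\epsilon$, where $\epsilon\to0$.

Let $Z_i$ take the values of $X_i$ and one more value $*$. Let $z(S,t)$ equal $*$ on $S$ and $t$ elsewhere. Draw $Z=z(S,t)$ with $S$ uniform on $\bigcup_y\mathcal C_y$ and $t$ uniform. Set $X_i=U_i$ if $Z_i=*$, and $X_i=Z_i$ otherwise. Use the signed factor (6) for $Y$, and define all $Q[H]$ by (1).

(i) The equality constraints hold by the form of (1). For fixed $v$, the factor of $X_i$ is either $\mathbf 1\{u_i=x_i\}$ or a constant $0$ or $1$. The factors of the instruments lie in $[0,1]$ and are independent of the others. So the left side of each inequality of order at most $k$ is a nonnegative multiple of the left side of such an inequality for $G_m$.

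(ii) Let $P'$ pass all orders, with functions $Q'$, and write $z^*=(*,\dots,*)$. By Lemma 2(ii), the experiments of $P'$ that fix $Z=z^*$ are generated by a model with graph $G_m$. Let $z=z(S,t)$, and let $x$ agree with $t$ outside $S$. The inequalities of order one and (E1) give

$$P'_z(x,y)\le Q'[X_S\cup\{Y\}](z,x,y)=Q'[X_S\cup\{Y\}](z^*,x,y). \tag{21}$$

Let $\mathcal E$ be the event that $Z=z(S,t)$ for some $S\in\mathcal C_Y$ and $X$ agrees with $t$ outside $S$. Put $n'=|\bigcup_y\mathcal C_y|\le n$. Then $P(\mathcal E)=\alpha/n'$, while (21) and Lemma 3 give

$$\sum_zP(z)P'_z(\mathcal E)\le\beta/n'.$$

Since $(\alpha-\beta)/n'\ge1-\epsilon$, the first quantity is at least $1-\epsilon$ and the second is at most $\epsilon$.

Remove from $\mathcal E$ the values $z$ with $P'_z(\mathcal E)>\sqrt\epsilon$. They have probability at most $\sqrt\epsilon$ under $P$. By the equality constraints, $P'(z,x,y)=P'(z)P'_z(x,y)$, so the remaining event has probability at most $\sqrt\epsilon$ under $P'$. The distance is therefore at least $1-3\sqrt\epsilon$. ■

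## 5 Conclusion

For independent treatments confounded with one outcome, the inclusion–exclusion constraints can be shortened very little in the worst case. Over all finite domains, with positive treatment probabilities, the loss from truncation rises from zero to one at orders $m-\Theta(m^{2/3})$, along the curve (7). Even with binary treatments, a constraint of any form may need exponentially many experiments to detect a gross violation.

The upper bound in Theorem 1 uses the independence of the treatments. We have not determined the threshold for dependent treatments or for domains of fixed size, nor the best exponent in Theorem 2. Our bounds concern the number of experiments that appear in a constraint. They do not bound the sample size of a statistical test, which could estimate a long inequality by sampling its terms.

## Appendix: Proof of Lemma 5

We show by induction on $d$ that $\mathbb E|g|\ge|g(0)|/s^2$ under the uniform distribution. The case $d=0$ is immediate. For $d\ge1$, we may assume that $g(0)=1$ and that $g$ has exactly $s$ monomials. Write $g=g_0+z_dg_1$, where $g_0$ and $g_1$ do not involve $z_d$ and have $s_0\ge1$ and $s_1=s-s_0$ monomials. If $s_1=0$, the induction hypothesis applies directly. Otherwise put $\tau=s_1/s$ and $\mu=|g_1(0)|$, and note that

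$$2\,\mathbb E|g|=\mathbb E|g_0|+\mathbb E|g_0+g_1|. \tag{22}$$

*Case 1: $\mu\ge2\tau^2$.* The right side of (22) is at least $\mathbb E|g_1|\ge\mu/s_1^2\ge2/s^2$.

*Case 2: $\mu<2\tau^2$.* The polynomial $g_0+g_1$ has at most $s$ monomials, and its value at $0$ is at least $1-\mu$. Applying the induction hypothesis to both terms of (22) gives

$$2s^2\,\mathbb E|g|\ge(1-\tau)^{-2}+1-\mu\ge2+2\tau-2\tau^2\ge2 .$$

In both cases $\mathbb E|g|\ge1/s^2$. ■

## References

[Boushehrian *et al.*, 2026] A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

[Chakrabarty and Huang, 2012] D. Chakrabarty and Z. Huang. Testing coverage functions. arXiv:1205.1587.

[Evans, 2012] R. J. Evans. Graphical methods for inequality constraints in marginalized DAGs. arXiv:1209.2978.

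[Freedman, 1975] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

[Kang and Tian, 2006] C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. In *Proceedings of UAI*. arXiv:1206.6829.

[Linial and Nisan, 1990] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365.

[Navascués and Wolfe, 2020] M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference*, 8:70–91.

[Pearl, 1995] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Proceedings of UAI*.

[Polyanskiy *et al.*, 2010] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56:2307–2359.

[Sachs *et al.*, 2026] M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242.

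[Shannon, 1948] C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27:379–423, 623–656.

[Sherali and Adams, 1990] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proceedings of UAI*.

[Tian *et al.*, 2006] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *Proceedings of AAAI*.
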